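# The Exact Power of Existential Optimal-Plan Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existential optimal-plan landmarks allow $A^*$ to find optimal plans with estimates that need not be admissible. We determine what this freedom is worth. First, as a method of proving that no plan of a given length exists, search with these landmarks is polynomially equivalent to extended resolution, provided that facts and actions may be added to the unrolled task. Deleting unjustified actions is the only kind of shortcut needed. Second, such a search can always be matched up to a polynomial by an admissible heuristic if and only if extended resolution has feasible interpolation. Here the heuristic may be any Boolean circuit, and is charged for its size and for the states it leaves below the optimal cost. Matching is therefore impossible unless Blum integers can be factored by polynomial-size circuits. Third, once stubborn sets and two-action shortcuts are added, matching is always possible if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

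## Introduction

A cost-optimal planner must both find a plan and rule out all cheaper ones. The standard tool for this is $A^*$ with an admissible heuristic. Helmert and Röger (2008) showed that even heuristics with constant additive error can leave exponentially many states to examine. Partly in response, Karpas and Domshlak (2012) introduced *existential optimal-plan landmarks*, or $\exists$-opt landmarks. These compare the current path with cheaper *shortcuts*, and demand that the continuation use something the shortcuts do not provide. The resulting estimates can be too high, yet an optimal plan survives.

Their experiments showed an improvement over one admissible heuristic. That leaves the underlying question open: does giving up admissibility achieve anything that a better admissible heuristic could not? We answer this question by identifying the strength of the reasoning involved.

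Consider a traveler who must cross a river once, by ferry or by toll bridge, and a path that buys tickets for both. Omitting either purchase gives a shortcut, so an optimal continuation would have to use both tickets. The heuristic charges for two crossings, and the path is set aside. Logically, this is a case split: one of the tickets goes unused, and each case is dealt with elsewhere in the search. Such splits can express resolution steps. A shortcut may also pass through a state that the search has refused to expand, and we show that this can express the introduction of a new variable. The two together give extended resolution (ER), for which no superpolynomial lower bound is known.

We prove three results.

1. Search with $\exists$-opt landmarks and ER simulate each other on bounded-horizon lower bounds, when facts and actions may be added to the unrolled task (Theorems 1 and 2).
2. On arbitrary STRIPS tasks, this search can be replaced by an admissible heuristic, in the sense of Definition 5, if and only if ER has feasible interpolation (Theorem 3).
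3. With stubborn sets and shortcuts that replace actions, the corresponding condition is $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, under which the perfect heuristic itself has small circuits (Theorem 4).

Unless these conditions hold, the respective planners also cannot produce the optimality certificates of Dold et al. (2025) with polynomial overhead. This limits the generality conjectured for that format.

Unjustified actions were used for search by Karpas and Domshlak (2011). The contrastive heuristics of Tollund, Larsen, and Torralba (2025) also obtain inadmissible estimates by comparing states. We know of no earlier characterization of the strength of either technique. The closest analogues are in SAT, where DRAT is equivalent to ER (Kiesl, Rebola-Pardo, and Heule 2018) and linear dominance reasoning is equivalent to the system $G_1$ (Kołodziejczyk and Thapen 2024).

We borrow three ideas. Augmenting an instance so that a solver follows a given proof goes back to Beame, Kautz, and Sabharwal (2004). Extracting circuits from proofs is the method of feasible interpolation (Krajíček 1997). Running two copies of a program in lockstep is familiar from verification (Farzan and Vandikas 2019).

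## Preliminaries

We use STRIPS tasks $\Pi=\langle P,A,\mathcal C,s_0,G\rangle$ with positive rational costs written in binary. Add and delete lists are disjoint, and $G\not\subseteq s_0$. A *path* is an action sequence $\pi$ applicable in $s_0$, and $[\![\pi]\!]$ is its end state. We write $g^*(s)$ for the cost of reaching $s$, $h^*(s)$ for its goal distance, and $C^*=h^*(s_0)$. The goal is viewed as the precondition of a notional final action END of cost $0$.

The relation $\unlhd$ compares paths either by cost alone, or by cost and then lexicographically. Its strict part is $\lhd$. In both cases $\sigma\unlhd\sigma a$, and $\sigma\unlhd\pi$ implies both $\sigma a\unlhd\pi a$ and $\mathcal C(\sigma)\le\mathcal C(\pi)$.

Landmarks of a path $\pi$ are subsets of $A\cup\{\text{END}\}$, and come in two kinds.

- A *regular* landmark meets every delete-relaxed plan from $[\![\pi]\!]$.
- A *shortcut* is a path $\sigma\lhd\pi$. Its *$\exists$-opt landmark* consists of the actions with a precondition in $[\![\pi]\!]\setminus[\![\sigma]\!]$.

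Given a family of landmarks, the optimal cost partition is

$$h(\pi)=\max\Big\{\sum_L y_L \;:\; y\ge0,\ \sum_{L\ni a}y_L\le\mathcal C(a)\text{ for all }a\Big\},$$

and $f(\pi)=\mathcal C(\pi)+h(\pi)$. An empty landmark gives $h(\pi)=\infty$. If an action set $H$ meets every landmark, then summing its constraints gives

$$\textstyle\sum_L y_L\le \mathcal C(H).\tag{1}$$

**Definition 1 ($\exists$-opt Planner)**
*An $\exists$-opt planner is $A^*$ with this heuristic, where a polynomial-time procedure supplies the shortcuts and regular landmarks of each path. One path is* retained *for each generated state. A new path to that state is discarded unless it is $\lhd$ the retained one, in which case it replaces it, is evaluated, and enters OPEN. Ties in $f$ are broken arbitrarily. The planner is* basic *if*

- *all shortcuts of $\pi$ are subsequences of $\pi$;*
- *they include every path obtained by deleting one action none of whose add effects is a precondition of a later action in $\pi$; and*
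- *for each false goal fact, the regular landmarks include a set of its achievers.*

Both variants evaluated by Karpas and Domshlak (2012) are basic. Throughout, planners search the task as given, without preprocessing.

An ER refutation of a CNF is a resolution refutation that may also use definitions $u\leftrightarrow\lambda\wedge\lambda'$ of new variables from earlier literals. A definition contributes the clauses $\neg u\vee\lambda$, $\neg u\vee\lambda'$, and $u\vee\neg\lambda\vee\neg\lambda'$. The size of a refutation includes that of the CNF.

ER has *feasible interpolation* if, for every refutation of $\Gamma(x,y)\wedge\Lambda(x,z)$, some circuit of size polynomial in the refutation accepts all $\alpha$ with $\Gamma(\alpha,y)$ satisfiable and rejects all $\alpha$ with $\Lambda(\alpha,z)$ satisfiable.

We use two published results. The first concerns the theory $S^1_2$, which reasons about polynomial-time functions and permits induction of polynomial length on coNP statements.

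**Fact 1** (Cook 1975; Buss 1986; see Krajíček 1995). *Let $V$ be a polynomial-time predicate such that $S^1_2$ proves that $V(F,w)$ implies unsatisfiability of the CNF $F$. Then an ER refutation of $F$ is computable in polynomial time from any $(F,w)$ satisfying $V$. Moreover, $S^1_2$ proves that ER is sound.*

**Fact 2** (Bonet, Pitassi, and Raz 2000). *If Frege systems have feasible interpolation, and hence if ER does, then Blum integers can be factored by polynomial-size circuits.*

## From Search to Proofs

To compare search with ER, we express the same claim in both: $\Pi$ has no plan of $k\ge1$ steps. We take $k$ in unary and assume that $A$ contains a no-op.

The CNF $F(\Pi,k)$ has a variable $x_{i,a}$ for "step $i$ is $a$". It contains the clauses $\bigvee_a x_{i,a}$, and $\neg x_{i,a}\vee\neg x_{i,b}$ for $a\ne b$. For each fact $p$, each $0\le i<j\le k+1$, each $a$ deleting $p$, and each $b$ requiring $p$, it also contains the *support clause*

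$$\neg x_{i,a}\vee\neg x_{j,b}\vee\bigvee_{i<l<j,\ p\in\mathsf{add}(a')}x_{l,a'}.$$

For $i=0$, we omit the first literal and require $p\notin s_0$ instead. For $j=k+1$, we omit the second and require $p\in G$ instead. The satisfying assignments are exactly the $k$-step plans.

**Definition 2 (Unrolling and Extension)**
*The unit-cost task $\Pi^k$ has the facts $P$, a fact $\mathit{init}$,* markers *$at_1,\dots,at_{k+1}$, and, for each* layer *$1\le i\le k$, a fact $done_i$ and a set of* tickets *$T_i=\{\tau_{i,a}:a\in A\}$. Its initial state is $\{\mathit{init}\}$. Its goal consists of $G$, $at_{k+1}$, and all $done_i$.*

- *The action* START *replaces $\mathit{init}$ by $s_0$, $at_1$, and all tickets.*
- *The* layer action *$(i,a)$ has the preconditions and effects of $a$. It also requires $at_i$ and $\tau_{i,a}$, deletes $at_i$ and $T_i$, and adds $at_{i+1}$ and $done_i$.*

*An* extension *of $\Pi^k$ adds new facts and actions, and may add one set of new facts to both the initial state and the goal.*

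Every $k$-step plan for $\Pi$ gives a plan of cost $k+1$ in every extension. A planner that finds $C^*>k+1$ in an extension has therefore refuted $F(\Pi,k)$. We now isolate what such a search leaves behind.

**Definition 3 (Record)**
*A* record *for a bound $B$ is a set $R$ of paths, each labeled* expanded *or* cut, *such that:*

- *The empty path is expanded, and no expanded path ends in a goal state.*
- *If $\pi$ is expanded and $a$ is applicable after it, then some $\pi'\in R$ has $[\![\pi']\!]=[\![\pi a]\!]$ and $\pi'\unlhd\pi a$.*
- *Each cut path $\pi$ comes with shortcuts, regular landmarks, and feasible weights satisfying $\mathcal C(\pi)+\sum_L y_L\ge B$.*

Records can be checked in polynomial time. After any expansion, the retained paths of an $\exists$-opt planner form a record for every $B$ that does not exceed the least $f$-value in OPEN.

We will later need to handle exponentially long action sequences. A *macro* $\mu$ is a STRIPS action, not necessarily in $A$, with a nonnegative cost and a *support* $H\subseteq A$ such that:

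- $\mathcal C(H)\le\mathcal C(\mu)$;
- each precondition of $\mu$ is a precondition of an action in $H$;
- $H$ reaches $\mathsf{add}(\mu)$ from $\mathsf{pre}(\mu)$ in the delete relaxation.

Any action sequence that is applicable in some state is equivalent to a macro of the same cost, supported by its own actions. In particular, actions are macros. A macro sequence $w$ *completes* $\pi$ if $\pi w$ is applicable, reaches the goal, and costs less than $B$.

**Lemma 1 (Transfer)**
*Let $R$ be a record for $B$. If $\pi$ is expanded, $a\in A$, and $aw$ completes $\pi$, then $w$ completes some expanded $\pi'\unlhd\pi a$. Consequently, no plan costs less than $B$. Both statements are provable in $S^1_2$.*

**Proof:** Sort $R$ as $\pi_1\unlhd\dots\unlhd\pi_r$, let $\ell$ bound the length of its shortcuts, and let $K=|w|$. We prove the following by induction on $i$.

$(*_i)$ If $j\le i$ and a sequence $v$ of at most $K+(r-i)\ell$ macros completes $\pi_j$, then $v$ completes an expanded path that is $\unlhd\pi_j$.

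The case $i=0$ is vacuous. For $(*_{i+1})$, the only new case to consider is a cut path $\pi_{i+1}$ completed by $v$. Let $H$ consist of END and the supports of the macros in $v$. Then

$$\mathcal C(H)\le\mathcal C(v)<B-\mathcal C(\pi_{i+1})\le\textstyle\sum_L y_L .$$

By (1), $H$ misses some landmark. This landmark is not regular, because $H$ contains a relaxed plan. It therefore comes from a shortcut $\sigma=a_1\cdots a_d\lhd\pi_{i+1}$. Neither $v$ nor the goal requires any fact of $[\![\pi_{i+1}]\!]\setminus[\![\sigma]\!]$, so $v$ completes $\sigma$.

We show, for $e=0,\dots,d$, that $a_{e+1}\cdots a_dv$ completes an expanded path $\rho_e\unlhd a_1\cdots a_e$. Take $\rho_0$ to be empty. Given $\rho_e$, the record contains a path $\rho$ with the same end state as $\rho_ea_{e+1}$ and

$$\rho\unlhd\rho_ea_{e+1}\unlhd a_1\cdots a_{e+1}\unlhd\sigma\lhd\pi_{i+1}.$$

Thus $\rho$ has index at most $i$. It is completed by $a_{e+2}\cdots a_dv$, which has length at most $K+(r-i)\ell$, so $(*_i)$ supplies $\rho_{e+1}$. The path $\rho_d$ establishes $(*_{i+1})$.

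The first statement now follows from the second condition of Definition 3 and $(*_r)$. Applying it along a plan cheaper than $B$ would give an expanded path ending in a goal state, which proves the second statement.

Each $(*_i)$ is a coNP statement, since the macros that matter cost less than $B$ and so have polynomial size. All other inductions concern polynomial-time statements, and every induction has polynomial length. The argument is thus available in $S^1_2$. ∎

In particular, an $\exists$-opt planner never selects a path with $f>C^*$, and any plan it returns is optimal.

**Theorem 1**
*Given a run of any $\exists$-opt planner on an extension of $\Pi^k$ that returns a plan of cost greater than $k+1$, an ER refutation of $F(\Pi,k)$ can be computed in polynomial time.*

**Proof:** The run supplies a record for some $B>k+1$. A satisfying assignment of $F(\Pi,k)$ selects one action per step. If a precondition or goal failed along this sequence, its last deletion, or its absence from $s_0$, would identify a falsified support clause. The assignment therefore gives a plan of cost $k+1$ in the extension, contradicting Lemma 1. This reasoning is in $S^1_2$, so Fact 1 applies, with the extension and record as the witness. ∎

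## From Proofs to Search

The converse holds for every basic planner, whatever its tie-breaking.

**Theorem 2**
*Given $\Pi$, $k$, and an ER refutation of $F(\Pi,k)$, one can compute in polynomial time an extension of $\Pi^k$ that has $C^*>k+1$ and that every basic planner solves in polynomial time.*

We first translate the refutation into a derivation of states, and then add actions that make the planner follow it.

### Deriving States

Let $u_1,\dots,u_m$ be the defined variables, in order. Give $u_j$ a new layer $i=1-j$, with facts $at_i$, $done_i$, and a set $T_i$ of two tickets. The inputs of a definition then belong to later layers than the variable it defines. Add the new $done$ facts to the initial state and the goal.

Each literal $\lambda$ has a ticket set $T(\lambda)$. We put $T(x_{i,a})=\{\tau_{i,a}\}$ and $T(\neg x_{i,a})=T_i\setminus\{\tau_{i,a}\}$. For a defined variable, $T(u)$ and $T(\neg u)$ each contain one of its two tickets. Thus $T(\lambda)$ and $T(\neg\lambda)$ always partition the tickets of a layer.

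For a definition $u\leftrightarrow\lambda\wedge\lambda'$ in layer $i$, add three *gate actions*, one for each term

$$u\wedge\lambda\wedge\lambda',\qquad \neg u\wedge\neg\lambda,\qquad \neg u\wedge\neg\lambda'.$$

The action requires $at_i$ and the ticket of the term's $u$-literal. It adds $at_{i+1}$ and $done_i$. It deletes $at_i$, $T_i$, and $T(\neg\kappa)$ for every literal $\kappa$ of the term. Gate actions count as layer actions.

For $1-m\le i\le k+1$, a ticket set $D$, and $S\subseteq P$, define the *layered state*

$$(i,D,S)=\{at_i\}\cup\{done_l:l<i\}\cup\Big(\bigcup_{l\ge i}T_l\setminus D\Big)\cup S .$$

Layer actions map layered states to layered states. For a clause $c$, let $T(c)=\bigcup_{\lambda\in c}T(\lambda)$ and $[i,c]=(i,T(c),s_0)$. This state permits only choices that falsify $c$. With $\Box$ denoting the empty clause, START leads to $[1,\Box]$.

**Definition 4 (Derivation)**
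*A derivation is a list of distinct layered states, in which each state $t$ is justified by one of four rules.*

- **(E)** *$t$ is not a goal state, and all its successors under layer actions occur earlier.*
- **(W)** *$t$ is a subset of an earlier state $t'$.*
- **(S)** *The tickets of $t$ in some layer are partitioned into nonempty sets $D_0,D_1$, and $t\setminus D_0$, $t\setminus D_1$, and $t\setminus(D_0\cup D_1)$ occur earlier.*
- **(X)** *$t$ is the successor of an earlier state $t'$ under a gate action.*

**Lemma 2**
*A derivation containing $[1,\Box]$ can be computed from the refutation in polynomial time.*

**Proof:** Call non-goal layered states $z_i,\dots,z_j$ in consecutive layers a *chain* if every successor of $z_l$ is a subset of $z_{l+1}$ for $l<j$, and all successors of $z_j$ have been derived. Working backwards with (E) and (W) derives the whole chain. Rule (W) then gives any layered subset of its states.

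*Empty layers.* Suppose a state in layer $i$ has no ticket of a layer $j$, where $i\le j\le k$. It is derived from the chain $(l,T_j,P)$, $i\le l\le j$, whose last state has no successor. This gives $[1-m,c]$ for the clauses $c$ asserting that each step has exactly one action.

*Support clauses.* Let $c$ have parameters $p,i,j,a,b$. For $1-m\le l\le j$, let $z_l=(l,T(c),S_l)$, where $S_l=P\setminus\{p\}$ if $i=0$ or $l>i$, and $S_l=P$ otherwise. If $i\ge1$, the only ticket in layer $i$ is that of $a$, which deletes $p$. No achiever of $p$ has a ticket strictly between $i$ and $j$. If $j\le k$, the only ticket in layer $j$ is that of $b$, which needs $p$. If $j=k+1$, then $z_j$ lacks the goal $p$. These states thus form a chain, and $[1-m,c]\subseteq z_{1-m}$.

*Defining clauses.* Let $c$ be a defining clause of the variable $u$ in layer $j$, and take $z_l=(l,T(c),P)$ for $l\le j$. The term of a gate action applicable in $z_j$ falsifies the $u$-literal of $c$. By inspection, it then contains another literal $\kappa$ of $c$. The action deletes $T(\neg\kappa)$, and $T(\kappa)$ is already absent, so the successor has an empty layer. Again we have a chain, and we obtain $[1-m,c]$.

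*Resolution.* Suppose $[i,c\vee x]$ and $[i,c'\vee\neg x]$ have been derived, with $x$ in a layer at least $i$. Let $t=[i,c\vee c']$, $D_0=t\cap T(x)$, and $D_1=t\cap T(\neg x)$. The three states required by (S) follow by (W). If some $D_b$ is empty, $t$ is one of them, and otherwise (S) gives $t$. Replaying the refutation in this way derives $[1-m,\Box]$.

*Removing definitions.* From $[i,\Box]$ with $i\le0$, rule (X) gives

$$[i+1,\neg\lambda\vee\neg\lambda'],\qquad[i+1,\lambda],\qquad[i+1,\lambda'].$$

At most two resolution steps give $[i+1,\Box]$. Repeating this $m$ times reaches $[1,\Box]$. ∎

### Making the Planner Follow a Derivation

**Proof of Theorem 2:** Let $t_1,\dots,t_n$ be the derivation, and set

$$\gamma=\frac1{2m+2},\qquad\varepsilon=\frac\gamma2,\qquad\delta=\frac{\varepsilon}{4n+4},\qquad\varphi_j=k+1-\varepsilon+4j\delta .$$

Gate actions cost $\gamma$. Give $done_i$ weight $1$ if $i\ge1$, and weight $\gamma$ otherwise. Let $rem(s)$ be the total weight of the $done$ facts missing from $s$, and let $\varphi(\pi)=\mathcal C(\pi)+rem([\![\pi]\!])$. Layer actions applied in layered states preserve $\varphi$.

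Add an action FIX of cost $\varepsilon$ that requires $at_{k+1}$ and adds $G$. The plan consisting of START, $k$ no-ops, and FIX shows that $C^*\le k+1+\varepsilon$.

For each $t_j$, add an action $begin_j$ with precondition $\mathit{init}$. If $t_j$ has type (E), this action replaces the initial state by $t_j$. Otherwise it replaces the initial state by the base state in the table below, with a new fact $hold_j$ in place of the marker.

| Type | Base state | Optional actions |
|---|---|---|
| (W) | $t'$ | one, deleting $t'\setminus t_j$ |
| (S) | $t_j\setminus(D_0\cup D_1)$ | two, adding $D_0$ and $D_1$ respectively |
| (X) | $t'$ | one, leaving the base state unchanged |

For these three types, we add the following actions.

- Each optional action $o$ costs $\delta$, requires only $hold_j$, and also adds a private fact $e_o$.
- An action $go_j$ costs $\delta$, requires only $hold_j$, and replaces it by the marker of the base state. For types (W) and (S), it also deletes the facts $e_o$.
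- An action $dummy_j$ costs $rem(t_j)+\delta$ and adds the goal facts missing from $t_j$. It requires the marker of $t_j$ and all facts $e_o$ belonging to $j$. Its only purpose is to keep certain estimates low.

We also let every gate action delete all facts $e_o$.

The *principal path* of a state of type (E) is $\langle begin_j\rangle$. For the other types, a principal path consists of $begin_j$, each optional action once in any order, $go_j$, and, for type (X), the gate action that leads from $t'$ to $t_j$. Principal paths end in $t_j$.

Choose the cost of $begin_j$ so that its principal paths have $\varphi=\varphi_j$. Then

$$\varphi(\langle begin_j\rangle)\ge\varphi_j-3\delta>k+m\gamma .$$

Since $k+m\gamma$ is the weight of all $done$ facts, $begin_j$ costs more than the weight of those it adds. This completes the extension. We now establish three bounds.

**(I) Every path has $f\ge\varphi$.** Give the achiever landmark of each missing $done$ fact that fact's weight. This is feasible, because every action costs at least the weight of the $done$ facts it adds.

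**(II) Principal paths of types (W), (S), and (X) have $f>C^*$.** A basic planner considers the deletion of each optional action. For (W) and (X), this deletion leads to a superset of the end state, so $h=\infty$. The same holds if the last action of a path of type (X) is replaced by another applicable gate action.

For (S), the two deletions give as landmarks the consumers of $D_0$ and the consumers of $D_1$. These are disjoint sets of actions of one layer $l$. Modify the weights in (I) by giving each of these two landmarks the weight of $done_l$, and giving the landmark of $done_l$ weight zero. This is feasible, so $f\ge\varphi_j+\gamma>k+1+\varepsilon$.

**(III) A nonempty proper prefix $\pi$ of a principal path for $t_j$ has $f\le\varphi_j+\delta$.** Let $H$ consist of the remaining actions of the principal path, $dummy_j$, and END. No $e_o$ is deleted before the last action of that path. Hence $H$ contains a relaxed plan, and it meets every regular landmark.

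Now consider a shortcut of $\pi$. If it omits an optional action $o$ of $\pi$, the difference of the end states contains $e_o$, which $dummy_j$ requires. Otherwise there are two possibilities. Either $\pi=\langle begin_j\rangle$, and the difference contains $hold_j$. Or the type is (X), the shortcut omits $go_j$, and the difference contains the marker. In both cases a remaining action requires that fact. Inequality (1) gives the bound.

Call a path *scheduled* if it is empty, a proper prefix of a principal path, or a principal path of type (E). We show by induction that only scheduled paths are expanded. No dummy action is applicable after a scheduled path, so each successor of one is among the following:

1. A scheduled path.
2. A path that repeats an optional action. It is discarded as a more expensive duplicate.
3. A path covered by (II). It is never selected.
4. A principal path of type (E) followed by FIX. This is a plan of cost $\varphi_j+\varepsilon>k+1$.
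5. A *detour*. This is $\langle\text{START}\rangle$, a path that applies $go_j$ after skipping an optional action, or a principal path of type (E) followed by a layer action.

Every detour ends in some $t_i$ and has $\varphi\ge\varphi_i+2\delta$. For START this holds because $\varphi=k+1$. For the others, Definition 4 gives $i<j$, while $\varphi\ge\varphi_j-2\delta$.

Once a principal path for $t_i$ has been generated, no detour to $t_i$ is retained, since the detour is more expensive. For type (E), this happens in the first expansion.

For the other types, until it happens, OPEN contains a nonempty proper prefix of a principal path for $t_i$. To see this, note that these prefixes end in states with private facts, which no other retained path reaches. The longest retained prefix cannot have been expanded, as that would have generated a longer one or the principal path itself. By (I) and (III), this prefix has smaller $f$ than any detour to $t_i$. Hence no detour is ever selected.

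There are at most $5n+1$ scheduled paths, and each is expanded at most once. The planner therefore stops in polynomial time with a plan of kind 4. This plan is optimal, so $C^*>k+1$. ∎

Taken together, the two theorems show that richer shortcut libraries and lexicographic tie-breaking can always be traded, in these refutations, for polynomially many added actions.

## The Price of Admissibility

We now compare $\exists$-opt planners with all admissible heuristics at once. From here on, costs are scaled to integers where necessary.

**Definition 5 (Replaceability)**
*The* effort *of an admissible heuristic $h$ for a solvable task is the size of a smallest Boolean circuit computing $h$ from the state, plus the number of states $s$ with $g^*(s)+h(s)<C^*$. A planner is* replaceable *if there is a polynomial $q$ such that every task it solves in time $N$ has an admissible heuristic of effort at most $q(N)$.*

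The second summand is the measure used by Helmert and Röger (2008). If $h$ is consistent, $A^*$ must expand all of these states (Dechter and Pearl 1985). The circuit may be tailored to the task, and constructing it is free.

With an inconsistent heuristic, $A^*$ may never reach some of the counted states. Counting only actual expansions would be uninformative, though. A table of $h^*$ on one optimal plan and its successors is admissible, and with favorable tie-breaking it leads $A^*$ straight to the goal. Corollary 1 below gives a separate bound, on the certificates with which a search justifies its result.

**Lemma 3**
*Let $g_0+h_0<C^*$. An admissible heuristic of effort $E$ yields a circuit of size polynomial in $E$ and $|P|$ that accepts all states with $g^*\le g_0$ and rejects all states with $h^*\le h_0$.*

**Proof:** The set $K=\{s:g^*(s)\le g_0,\ h(s)\le h_0\}$ has at most $E$ members. Accept $s$ if $h(s)>h_0$ or $s\in K$. Every state with $g^*\le g_0$ is accepted. If $h^*(s)\le h_0$, then $h(s)\le h_0$, and $s\in K$ would give a plan cheaper than $C^*$. ∎

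**Theorem 3**
*The following are equivalent:*

1. *ER has feasible interpolation.*
2. *Every $\exists$-opt planner is replaceable.*
3. *Some basic planner is replaceable.*

**Proof:** That 1 implies 2 is proved in Appendix A, and 2 clearly implies 3.

Assume 3, and take an ER refutation of $\Gamma(x,y)\wedge\Lambda(x,z)$. List its variables as $v_1,\dots,v_k$, with the $d$ variables of $x$ and $y$ first. Define a task $\Pi$ with facts $turn_1,\dots,turn_{k+1}$ and a fact $sat_c$ for each clause occurrence $c$. The initial state is $\{turn_1\}$, and the goal consists of $turn_{k+1}$ and all $sat_c$. Besides the no-op, there is an action for each assignment $v_i=b$. It requires $turn_i$, replaces it by $turn_{i+1}$, and adds $sat_c$ for the clauses that this assignment satisfies.

A $k$-step plan spells out a satisfying assignment of $\Gamma\wedge\Lambda$. Both this and the soundness of ER are provable in $S^1_2$, so Fact 1 gives a polynomial-size ER refutation of $F(\Pi,k)$. Theorem 2 gives an extension with $C^*>k+1$ that our planner solves in polynomial time. By assumption, this extension has an admissible heuristic of polynomial effort.

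For an assignment $\alpha$ to $x$, let $t_\alpha$ be the layered state $(d+1,\emptyset,S_\alpha)$. Here $S_\alpha$ consists of $turn_{d+1}$, the facts $sat_c$ for all clauses of $\Gamma$, and the facts $sat_c$ for the clauses of $\Lambda$ satisfied by $\alpha$. This state is easily computed from $\alpha$.

If $\Gamma(\alpha,y)$ is satisfiable, then $t_\alpha$ is reached at cost $d+1$. If $\Lambda(\alpha,z)$ is satisfiable, then $h^*(t_\alpha)\le k-d$. Lemma 3, with $g_0=d+1$ and $h_0=k-d$, supplies the interpolating circuit. ∎

By Fact 2, the planner of Karpas and Domshlak is not replaceable unless Blum integers can be factored by polynomial-size circuits. The equivalence also explains why an assumption is needed: refuting feasible interpolation would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

## Deciding When to Apply an Action

Karpas and Domshlak end with two proposals. One is to use shortcuts that replace actions. The other is to reason about when an action should be applied, given that it may lack a precondition or threaten another action. Strong stubborn sets (Valmari 1989; Wehrle and Helmert 2014) are an established way of handling those two obstacles. Combining the proposals in this form changes the condition for replaceability.

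For a state $s$ and a goal fact $p\notin s$, let $\mathcal T_p$ be the least action set that contains the achievers of $p$ and is closed under two rules.

- For an inapplicable member, include all achievers of its first false precondition, in the order in which the task lists its facts.
- For an applicable member, include all actions that interfere with it. Two actions interfere if one deletes a precondition or an add effect of the other.

**Definition 6 (Stubborn Planner)**
*A stubborn planner searches as in Definition 1, orders paths by cost alone, and includes among the shortcuts all cheaper paths of at most two actions. When expanding a path, it chooses a set $\mathcal T_p$ with the fewest applicable actions, and applies only those.*

Such a planner is optimal. If $\pi$ is a proper prefix of an optimal plan, then $\pi a$ is a prefix of an optimal plan for some applicable $a\in\mathcal T_p$ (Wehrle and Helmert 2014). So is any equally cheap path to the same state. The most expensive retained prefix of an optimal plan is therefore always in OPEN, and such prefixes have $f\le C^*$ (Karpas and Domshlak 2012).

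**Theorem 4**
*A stubborn planner is replaceable if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

**Proof:** The function $h^*$ is computable in polynomial space. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, it has polynomial-size circuits, and it leaves no state with $g^*+h^*<C^*$.

For the converse, fix a deterministic one-tape machine $M$ for a PSPACE-complete language, with at least two tape symbols. We may assume that on inputs of length $n$ it stays within $n$ cells, moves its head at every step, and halts within $\theta=2^{O(n)}$ steps. We may also assume that it halts in state $acc$ or $rej$, with a blank tape and its head on cell $1$.

The task runs two copies $r\in\{1,2\}$ of $M$, encoded in the manner of Bylander (1994). Its facts are $\mathit{init}$, $open_i$, $head_r(q,i)$, and $cell_r(i,b)$, with head facts listed before cell facts. The initial state is $\{\mathit{init}\}$, and the goal is $\{head_1(acc,1),head_2(rej,1)\}$. The following actions have unit cost:

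- $start(q,i)$ requires $\mathit{init}$ and replaces it by $head_1(q,i)$, $head_2(q,i)$, and all $open$ facts.
- $fill(i,b)$ requires $open_i$ and replaces it by $cell_1(i,b)$ and $cell_2(i,b)$.
- $step_r(q,i,b)$, for non-halting $q$, requires $head_r(q,i)$ and $cell_r(i,b)$ and performs the transition of $M$ in copy $r$. Transitions that leave the tape are omitted.
- A no-op, which never belongs to any $\mathcal T_p$.

Let $g_0=1+n+\theta$ and $h_0=\theta$. A last action QUIT requires $\mathit{init}$, adds the goal, and costs $g_0+h_0+1$. The two copies start from the same configuration and cannot halt differently, so $C^*=g_0+h_0+1$.

We claim that every generated path is $\langle\text{QUIT}\rangle$ or a prefix of

$$\langle start(q,i),\ fill(i,b),\ step_r(q,i,b),\ step_{3-r}(q,i,b)\rangle.\tag{2}$$

Fix $i$. Let $A_r$ consist of QUIT, all start actions, the actions $fill(i,\cdot)$, and all steps of copy $r$. Consider a state after a start action in which the head of copy $r$ is on cell $i$.

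The first false precondition of an inapplicable member of $A_r$ is $\mathit{init}$, $open_i$, a head fact of copy $r$, or some $cell_r(i,\cdot)$. All achievers of these facts lie in $A_r$. So do all actions that interfere with an applicable step of copy $r$. The closure rules can therefore leave $A_r$ only through an applicable $fill(i,\cdot)$, and that action interferes only with members of $A_1\cup A_2$.

After one or two actions of (2), both heads are on cell $i$, so every $\mathcal T_p$ lies in $A_1\cup A_2$. The successors are then as claimed.

After three actions, the goal fact of copy $3-r$ is false, and its set $\mathcal T_p$ lies in $A_{3-r}$. That set has at most one applicable action. The head of copy $r$ is on an unfilled cell, so the only other applicable actions, apart from the no-op, fill other cells. A set $\mathcal T_p$ containing one such action contains at least two, and is not chosen. Only the fourth action of (2) can be applied.

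Finally, suppose the transition writes $b'$ and moves to state $q'$ and cell $i'$. Then (2) ends in the same state as the cheaper path $\langle start(q',i'),fill(i,b')\rangle$. Its estimate is infinite, and it is never expanded. This proves the claim, so the planner makes $O(n)$ expansions and runs in polynomial time.

For an input $x$, let $t_x$ be the state in which copy 1 is in the initial configuration for $x$ and copy 2 is in the rejecting configuration. If $M$ rejects $x$, then $g^*(t_x)\le g_0$: write $x$ on both tapes and run only copy 2. If $M$ accepts $x$, then $h^*(t_x)\le h_0$: run copy 1. If the planner is replaceable, Lemma 3 thus gives polynomial-size circuits for the language of $M$. ∎

The same tasks limit proof logging. A lower-bound certificate of Dold et al. (2025) contains a threshold circuit $\psi(s,g)$ that holds for $(s_0,0)$, is preserved by actions while the accumulated cost stays below $C^*$, and excludes goal states at costs below $C^*$.

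**Corollary 1**
*If ER lacks feasible interpolation, then for every basic planner, the smallest such certificates for the tasks it solves are not polynomially bounded in its running time. If $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$, the same holds for every stubborn planner.*

**Proof:** The circuit $\psi(\cdot,g_0)$ accepts every state reached at cost exactly $g_0$, and rejects every state with $h^*\le h_0$. It converts to a Boolean circuit with polynomial overhead. In the proofs of Theorems 3 and 4, the states that must be accepted are reached at cost exactly $g_0$, using no-ops in the latter case. This circuit can therefore replace the one from Lemma 3. ∎

## Conclusion and Future Work

The requirement that each action serve a purpose, combined with cost partitioning and duplicate detection, has exactly the strength of extended resolution on extended unrolled tasks. Whether admissible heuristics can match it is equivalent to feasible interpolation for that system. With stubborn sets and two-action shortcuts, they can match it only if the perfect heuristic has polynomial-size circuits for all of STRIPS.

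These are worst-case results on constructed tasks, and the actions added in Theorem 2 depend on the refutation being followed. They do suggest a use for added actions that consistent heuristics lack, since a consistent heuristic for an extension already gives one for the original task. Finding useful additions automatically is an open problem. We also leave open whether feasible interpolation would yield a *consistent* replacement in Theorem 3, and which proof system corresponds to stubborn planners.

## Appendix A

**Theorem 3 (1 implies 2)**
*If ER has feasible interpolation, then every $\exists$-opt planner is replaceable.*

**Proof:** Let $R$ be the final record of a run on a task with integer costs, so that $B=C^*$. For states $t$ and integers $0\le g<C^*$, we want to separate the condition $g^*(t)\le g$ from the condition $h^*(t)<C^*-g$. Either may need an exponentially long action sequence as its witness. We replace these sequences by short witnesses whose incompatibility is provable in $S^1_2$.

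A macro *works from* a state if it is applicable there and reaches the goal. The states from which a given macro works are closed under supersets and intersections.

An *exit* for $(t,g)$ is a macro of cost less than $C^*-g$ that works from $t$ and completes no path of $R$. If $h^*(t)<C^*-g$, the macro of an optimal plan from $t$ is an exit, since no plan costs less than $C^*$.

For a macro $\mu$, define

$$Z(\mu)=\{\,t\cap[\![\pi\mu]\!] : \pi\text{ is expanded, }\pi\mu\text{ is applicable, and }\mathcal C(\pi\mu)\le g\,\}.$$

A *cover* for $(t,g)$ is a list of states that includes $t$, in which each state $z$ has one of two justifications.

- **(a)** A path $\pi\in R$ with $\mathcal C(\pi)\le g$ and $z\subseteq[\![\pi]\!]$.
- **(b)** An expanded path $\pi$, an action $a$, and a macro $\mu$ such that $\pi a\mu$ is applicable, costs at most $g$, and ends in a superset of $z$. In addition, all of $Z(\mu)$ must occur earlier in the list.

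*If $g^*(t)\le g$, there is a cover with at most $|R|(|P|+1)$ states.* Let $a_1\cdots a_d$ reach $t$ at cost at most $g$. Let $\mu_j$ be the macro of $a_{j+1}\cdots a_d$, and put $Z=\bigcup_{j=0}^d Z(\mu_j)$. The empty path shows that $t\in Z(\mu_0)$.

Let $U_j$ be the union of the add lists of $a_{j+1},\dots,a_d$. Each fact of $t$ is either untouched by these actions, or added by the last one that touches it. Hence

$$t\cap[\![\pi\mu_j]\!]=t\cap([\![\pi]\!]\cup U_j).$$

The sets $U_j$ are nested, so they take at most $|P|+1$ values. Thus $|Z|\le|R|(|P|+1)$.

For $z\in Z$, let $j(z)$ be the largest $j$ with $z\in Z(\mu_j)$, and let $\pi$ witness this membership. List $Z$ in decreasing order of $j(z)$. If $j(z)=d$, then $\pi$ gives justification (a). If $j(z)=j<d$, then $(\pi,a_{j+1},\mu_{j+1})$ gives justification (b).

*No pair has both a cover and an exit.* Let $\nu$ be an exit. We show, by induction along the cover, that $\nu$ works from none of its states. Suppose it works from $z$. In case (a), it completes $\pi$, which an exit cannot do.

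In case (b), $a\mu\nu$ completes $\pi$. By Lemma 1, $\mu\nu$ completes some expanded $\pi'\unlhd\pi a$, and so $\mathcal C(\pi'\mu)\le g$. Now $\nu$ works from both $[\![\pi'\mu]\!]$ and $t$, and hence from their intersection. This intersection belongs to $Z(\mu)$ and occurs earlier, contrary to the induction hypothesis. The induction is complete, and it contradicts the fact that $t$ is in the cover.

This last argument uses only Lemma 1 and an induction of polynomial length, so it is in $S^1_2$. Encode the polynomial-time checks for covers of the stated size and for exits as two CNFs that share only the bits of $(t,g)$. Fact 1 gives a polynomial-size ER refutation of their conjunction. Feasible interpolation then gives a polynomial-size circuit $I$ with

$$g^*(t)\le g\ \Rightarrow\ I(t,g)=1,\qquad I(t,g)=1\ \Rightarrow\ h^*(t)\ge C^*-g .$$

Set $I(t,-1)=0$ and $I(t,C^*)=1$, which preserves both implications. Even if $I$ is not monotone in $g$, binary search finds some $g$ with $I(t,g-1)=0$ and $I(t,g)=1$. Define $h(t)=C^*-g$.

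The second implication makes $h$ admissible. The first gives $g\le g^*(t)$, so $g^*(t)+h(t)\ge C^*$ for every state $t$. The effort of $h$ is therefore just its circuit size, which is polynomial in the running time of the planner. ∎

## References

Beame, P.; Kautz, H.; and Sabharwal, A. 2004. Towards understanding and harnessing the potential of clause learning. *JAIR* 22:319–351.

Bonet, M. L.; Pitassi, T.; and Raz, R. 2000. On interpolation and automatization for Frege systems. *SIAM J. Comput.* 29(6):1939–1967.

Buss, S. R. 1986. *Bounded Arithmetic*. Bibliopolis.

Bylander, T. 1994. The computational complexity of propositional STRIPS planning. *AIJ* 69(1–2):165–204.

Cook, S. A. 1975. Feasibly constructive proofs and the propositional calculus. In *Proc. STOC 1975*, 83–97.

Dechter, R., and Pearl, J. 1985. Generalized best-first search strategies and the optimality of A\*. *JACM* 32(3):505–536.

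Dold, S.; Helmert, M.; Nordström, J.; Röger, G.; and Schindler, T. 2025. Pseudo-Boolean proof logging for optimal classical planning. arXiv:2504.18443.

Farzan, A., and Vandikas, A. 2019. Reductions for automated hypersafety verification. arXiv:1905.09242.

Helmert, M., and Röger, G. 2008. How good is almost perfect? In *Proc. AAAI 2008*, 944–949.

Karpas, E., and Domshlak, C. 2011. Living on the edge: Safe search with unsafe heuristics. In *ICAPS 2011 Workshop on Heuristics for Domain-Independent Planning*.

Karpas, E., and Domshlak, C. 2012. Optimal search with inadmissible heuristics. In *Proc. ICAPS 2012*.

Kiesl, B.; Rebola-Pardo, A.; and Heule, M. J. H. 2018. Extended resolution simulates DRAT. In *Proc. IJCAR 2018*.

Kołodziejczyk, L. A., and Thapen, N. 2024. The strength of the dominance rule. arXiv:2406.13657.

Krajíček, J. 1995. *Bounded Arithmetic, Propositional Logic, and Complexity Theory*. Cambridge University Press.

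Krajíček, J. 1997. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *J. Symbolic Logic* 62(2):457–486.

Tollund, R. G.; Larsen, K. G.; and Torralba, Á. 2025. What makes you special? Contrastive heuristics based on qualified dominance. In *Proc. IJCAI 2025*, 8652–8660.

Valmari, A. 1989. Stubborn sets for reduced state space generation. In *Proc. Applications and Theory of Petri Nets 1989*.

Wehrle, M., and Helmert, M. 2014. Efficient stubborn sets: Generalized algorithms and selection strategies. In *Proc. ICAPS 2014*.
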